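\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{Tilt stability of nonlinear hyperbolic programs}
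\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give point-based sufficient conditions for tilt stability when a smooth mapping is constrained to lie in an arbitrary hyperbolicity cone. The conditions are read off from the leading coefficient of the hyperbolic polynomial along parabolas. The first one needs only metric subregularity, allows nonconvex data, and bounds the tilt modulus. The second one concerns convex constraints and needs neither a constraint qualification nor second derivatives of the constraint mapping. For the positive semidefinite cone it contains both sufficient conditions of Liu, Pan and Bi. Under Robinson's condition, the modulus bound persists when the polynomial itself is perturbed, and in this uniform sense it is exact for determinantal polynomials. Applied to a factor of the determinant, the results also certify linear semidefinite programs that no criterion based on finitely many derivatives of the constraint mapping can certify.
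\end{abstract}

\section{Introduction}\label{sec1}

A local minimizer is tilt-stable, in the sense of Poliquin and Rockafellar \cite{PR98}, if it stays locally unique and moves in a Lipschitz way when a small linear term is added to the objective. Under mild assumptions this is equivalent to uniform quadratic growth \cite{BS00,DL13}. For nonlinear programs with linearly independent active gradients, it is equivalent to the strong second-order sufficient condition (SSOSC) \cite{MR12}. Degenerate nonlinear programs were treated in \cite{GM15,CHN18}.

Less is known for non-polyhedral cones. Nondegenerate semidefinite programs (SDPs) and related matrix problems are covered by \cite{MNR15,Nghia24,DSW25}, and degenerate programs with one second-order cone by \cite{BGM19}. To describe the known results for degenerate SDPs, consider the problem
\begin{equation}\label{prob}
\min_{x\in\X}\big\{\varphi(x)\ \ {\rm s.t.}\ \ \A x=b,\ g(x)\in K\big\},
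\end{equation}
where $\varphi$ is twice continuously differentiable, $\A$ is linear, $g:\X\to\Y$ is continuously differentiable, and $K\subset\Y$ is a closed convex cone. Liu, Pan and Bi \cite{LPB24} take $K=\mathbb{S}^n_+$. They assume that $g$ is of class $C^2$ and matrix concave, that the constraint system is metrically regular at the local minimizer $x^*$, and that $\nabla^2\varphi\succeq0$ around $x^*$. Let $r^*$ be the least rank of a Lagrange multiplier. Their main theorem \cite[Theorem 3.1 and Corollary 3.1]{LPB24} says that $x^*$ is tilt-stable if
\begin{equation}\label{LPB}
\begin{gathered}
\Ker\nabla^2\varphi(x^*)\cap\Ker\A\cap\nabla\varphi(x^*)^\perp\cap\Upsilon^*=\{0\},\\
\Upsilon^*=\big\{w\mid\dim\big(\Ker g(x^*)\cap\Ker(g'(x^*)w)\big)\ge r^*\big\}.
\end{gathered}
\end{equation}
Since then, Mordukhovich, Tang and Wang \cite{MTW25} have obtained point-based conditions for composite problems under metric subregularity. They impose structural assumptions on the outer function, among them one on the generalized Jacobian of its proximal mapping. Benko and Rockafellar \cite{BR26} proved that Robinson's condition and strong variational sufficiency at every multiplier imply tilt stability. For SDPs, strong variational sufficiency is Sun's SSOSC \cite{Sun06} at the given multiplier, by \cite{WDZZ23}. Making these general conditions explicit requires detailed second-order knowledge of the cone near the reference point. This usually comes from a spectral decomposition or from $C^2$-cone reducibility.

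Here $K$ is the hyperbolicity cone of an arbitrary hyperbolic polynomial $p$. This is the setting of hyperbolic programming \cite{Guler97,Renegar06}, and SDP is the case $p=\det$. Such cones need not be $C^2$-cone reducible (Example \ref{ex-quartic}). According to the preprints \cite{OAI1,OAI2}, some of them are neither spectrahedra nor projections of spectrahedra. To $y\in K$ and $u\in\Y$ we attach a second hyperbolic polynomial $Q(s,h)$, where $Q(1,h)$ is the lowest-order coefficient of $p(y+\tau u+\tau^2h)$ in $\tau$. The polar of its cone consists of pairs $(\sigma,S)$, in which $S$ acts as a multiplier and $\sigma$ as a curvature term. The results are as follows.
\begin{itemize}
\item Theorem \ref{thm-main} gives a point-based sufficient condition and a bound on the modulus, for every $p$ and at boundary points of any multiplicity. It assumes metric subregularity and no convexity.
\item Theorem \ref{thm-convex} extends the theorem of \cite{LPB24} to every $p$ and removes the constraint qualification. It needs only $g\in C^1$ and $\nabla^2\varphi(x^*)\succeq0$. In the setting of \cite{LPB24}, its hypothesis is implied by \eqref{LPB}.
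\item Theorem \ref{thm-unif} shows that, under Robinson's condition, the bound is uniform over perturbations of $\varphi$, $g$ and $p$. For determinantal $p$, it is the exact uniform constant.
\item Section \ref{sec33} shows that hyperbolic polynomials help even for linear SDPs, since the determinant may be replaced by a suitable factor.
\end{itemize}

The main tool is Proposition \ref{prop-arc}: over every short chord of $K$ near $y$ with direction near $u$, a parabolic arc determined by $Q$ stays in $K$. Its proof counts roots, like the classical proof that the innermost oval of a hyperbolic curve is convex, but along a parabola instead of a line. The polynomial $Q$ is a second-order version of the localization of Atiyah, Bott and G{\aa}rding \cite{ABG70}, which describes tangent cones \cite{SC20}. The link between zero curvature and lines in $\{p=0\}$ is known at smooth boundary points from Renegar \cite{Renegar06} and from Netzer and Sanyal \cite{NS15}.

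\section{Notation and preliminaries}\label{sec2}

The spaces $\X$ and $\Y$ are Euclidean, $\B(x,\delta)$ is a closed ball, and $C^\circ$ is the polar of a cone $C$. We write $\N_\Omega$ for the limiting normal cone to a set $\Omega$ \cite{RW98}, $\nabla g(x)$ for the adjoint of $g'(x)$, and $X^\dagger$ for the pseudo-inverse of a matrix $X$. The feasible set of \eqref{prob} is $\Gamma$. The mapping $g$ is $K$-concave if $\ip{S}{g(\cdot)}$ is convex for every $S\in K^\circ$. In that case $\Gamma$ is convex.

\subsection{Hyperbolic polynomials}

A real homogeneous polynomial $p$ of degree $d$ on $\Y$ is hyperbolic with respect to $e$ if $p(e)\ne0$ and $\theta\mapsto p(y-\theta e)$ has only real roots for every $y\in\Y$. These roots $\lambda_1(y)\le\dots\le\lambda_d(y)$ are the eigenvalues of $y$, and $p(y)=p(e)\prod_i\lambda_i(y)$. Let $\nu(y)$ be the number of negative eigenvalues. By \cite{Garding59}, the hyperbolicity cone $K=\{\lambda_1\ge0\}$ is a closed convex cone with interior $\{\lambda_1>0\}$. A nonzero constant counts as hyperbolic, and its cone is the whole space.

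We use the Helton--Vinnikov theorem \cite{HV07,LPR05} in the following form. For any $y,h\in\Y$, there are real symmetric $d\times d$ matrices $Y,H$ such that
\begin{equation}\label{HV}
p(\theta e+\alpha y+\beta h)=p(e)\det(\theta I+\alpha Y+\beta H)\qquad\forall\,\theta,\alpha,\beta\in\R.
\end{equation}
The spectral norm of $H$ is $\max_i|\lambda_i(h)|$, which is at most a fixed multiple of $\|h\|$. Hence each $\lambda_i$ is Lipschitz continuous, by Weyl's inequality.

\begin{lemma}\label{lem-count}
Let $\gamma:\R\to\Y$ be a polynomial curve, and suppose that $p\circ\gamma$ is nonzero at two points $\tau_1<\tau_2$. Then $p\circ\gamma$ has at least $|\nu(\gamma(\tau_2))-\nu(\gamma(\tau_1))|$ zeros in $(\tau_1,\tau_2)$, counted with multiplicity.
\end{lemma}
\begin{proof}
The function $\nu\circ\gamma$ is constant between zeros of $p\circ\gamma$. Suppose that $\gamma(\tau_0)$ has $j$ zero eigenvalues. Then $\nu\circ\gamma$ changes by at most $j$ across $\tau_0$. On the other hand, the Lipschitz continuity of the eigenvalues gives $p(\gamma(\tau))=O(|\tau-\tau_0|^j)$.
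\end{proof}

\subsection{First- and second-order localizations}

Fix $y\in K$, and let $m$ be the number of its zero eigenvalues. Since $p(y+h)=O(\|h\|^m)$, the function
\[
P(s,h):=s^{-m}p(y+sh)
\]
is a polynomial on $\R\times\Y$. The homogeneous polynomial $p_y:=P(0,\cdot)$ is the localization of $p$ at $y$.

\begin{lemma}\label{lem-loc}
The polynomial $p_y$ is hyperbolic of degree $m$ with respect to $e$. Let $\mu_1\le\dots\le\mu_m$ be its eigenvalue functions. There is a constant $C$ such that, for all small $h$,
\begin{equation}\label{eig-est}
\mu_i(h)-C\|h\|^2\le\lambda_i(y+h)\le\mu_i(h),\qquad i=1,\dots,m.
\end{equation}
\end{lemma}
\begin{proof}
Take $Y\succeq0$ and $H$ from \eqref{HV}, and let the columns of $U$ be an orthonormal basis of $\Ker Y$. Then $p_y(h-\theta e)=c\det(U^\top HU-\theta I)$ with $c=p(e)\prod_{i>m}\lambda_i(y)\ne0$. So $p_y$ is hyperbolic, and the $\mu_i(h)$ are the eigenvalues of $U^\top HU$.

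If $m=d$, then \eqref{eig-est} is trivial. Otherwise put $\beta=\lambda_{m+1}(y)>0$, and assume $\|H\|\le\beta/4$. Let $\theta=\lambda_i(y+h)$ with $i\le m$, so that $|\theta|\le\|H\|$. The block of $Y+H-\theta I$ on $\Img Y$ is at least $(\beta/2)I$. Its Schur complement is therefore $U^\top HU-\theta I-R$ with $0\preceq R\preceq(2\|H\|^2/\beta)I$. By the inertia formula, the $i$th smallest eigenvalue of this complement is zero. Hence $0\le\mu_i(h)-\theta\le2\|H\|^2/\beta$.
\end{proof}

Now fix also $u\in\Y$. Let $n_-$, $r$ and $n_+$ be the numbers of negative, zero and positive values among the $\mu_i(u)$. Let $Q$ be the nonzero homogeneous part of lowest degree of the polynomial $(s,h)\mapsto P(s,u+h)$.

\begin{lemma}\label{lem-Q}
The polynomial $Q$ has degree $r$ and is hyperbolic with respect to $(0,e)$. Denote its hyperbolicity cone by $\Lambda(y,u)\subset\R\times\Y$. Then:
\begin{itemize}
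\item[(i)] $(-1,0)\in\Lambda(y,u)$.
\item[(ii)] Let $(-1,h)\in\inte\Lambda(y,u)$ and $\gamma(\tau)=y+\tau u-\tau^2h$. Then $p\circ\gamma$ vanishes at $0$ to order exactly $m+r$, and $\nu(\gamma(\tau))+\nu(\gamma(-\tau))=m+r$ for all small $\tau>0$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eig-est} and the Lipschitz continuity of the $\mu_i$, the numbers $\lambda_i(y+s(u+h))/s$ with $i\le m$ are, up to order, $\mu_i(u)+O(|s|+\|h\|)$. Hence $P(s,u+h)=O((|s|+\|h\|)^r)$. Moreover, $P(0,u+\theta e)=p_y(e)\prod_i(\mu_i(u)+\theta)$ vanishes at $\theta=0$ to order exactly $r$. Thus $\deg Q=r$ and $Q(0,e)\ne0$.

Since $p(y+\tau u+\tau^2h)=\tau^mP(\tau,u+\tau h)$, we have
\begin{equation}\label{Qlim}
\lim_{\tau\to0}\tau^{-(m+r)}p\big(y+\tau u+\tau^2(h-\theta e)\big)=Q(1,h-\theta e),
\end{equation}
coefficientwise in $\theta$. The polynomials on the left have the real roots $\lambda_i(y+\tau u+\tau^2h)/\tau^2$. By Hurwitz's theorem the limit has only real roots. By homogeneity and continuity, so does $Q(s,h-\theta e)$ for every real $s$. Hence $Q$ is hyperbolic.

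For small $\tau$, the eigenvalues of $y+\tau u+\tau^2h$ fall into three groups. There are $d-m$ positive ones that stay away from zero. There are $m-r$ of the form $\tau\mu_i(u)+O(\tau^2)$ with $\mu_i(u)\ne0$. The remaining $r$ are $O(\tau^2)$, and by \eqref{Qlim} their quotients by $\tau^2$ converge to the eigenvalues of $(1,h)$ with respect to $Q$.

For $h=0$ the third group is nonpositive, by \eqref{eig-est}. So $(1,0)$ has nonpositive eigenvalues, which gives (i). In (ii), all eigenvalues of $(1,-h)$ are negative. Hence $Q(1,-h)\ne0$, and for small $\tau>0$ we have $\nu(\gamma(\tau))=n_-+r$ and $\nu(\gamma(-\tau))=n_++r$. These add up to $m+r$.
\end{proof}

\begin{lemma}\label{lem-psd}
{\bf(i)} Let $p=\det$ on $\mathbb{S}^n$, $e=I$, $X\succeq0$ and $W\in\mathbb{S}^n$. Let the columns of $V$ be an orthonormal basis of $\{\xi\in\Ker X\mid W\xi\in\Img X\}$. Then $Q(s,H)$ is a nonzero multiple of $\det(V^\top(H-sWX^\dagger W)V)$, and
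\[
\Lambda(X,W)^\circ=\big\{(-\ip{S}{WX^\dagger W},S)\mid S\preceq0,\ \Img S\subset\Img V\big\}.
\]
In particular, $(0,S)\in\Lambda(X,W)^\circ$ if and only if $S\preceq0$ and $XS=WS=0$.

\noindent{\bf(ii)} Let $p$ be arbitrary. If $(0,S)\in\Lambda(y,u)^\circ$ for some $S\ne0$, then $p(y+\tau u)=0$ for all $\tau\in\R$.
\end{lemma}
\begin{proof}
{\bf(i)} Let the columns of $U$ be an orthonormal basis of $\Ker X$, and put $\epsilon=|s|+\|H\|$. Taking a Schur complement gives
\[
P(s,W+H)=(c+O(\epsilon))\det\big(U^\top(W+H-sWX^\dagger W)U+O(\epsilon^2)\big)
\]
with $c>0$. Choose $U$ so that its last columns are $V$. Then $U^\top WU={\rm Diag}(W_0,0)$ with $W_0$ invertible. So the last determinant equals $\det W_0\cdot\det(V^\top(H-sWX^\dagger W)V)+O(\epsilon^{r+1})$, which gives $Q$. Thus $\Lambda(X,W)$ is the preimage of $\mathbb{S}^r_+$ under the surjective linear map $(s,H)\mapsto V^\top(H-sWX^\dagger W)V$, and the formula for the polar follows. For the last claim, note that a vector $\xi\in\Img V$ satisfies $\xi^\top WX^\dagger W\xi=0$ exactly when $W\xi=0$.

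\noindent{\bf(ii)} The point $(-1,0)\in\Lambda(y,u)$ is orthogonal to $(0,S)$. It is therefore a boundary point, and $Q(1,0)=0$. Apply \eqref{HV} to $y,u$ to get matrices $X\succeq0$ and $W$, which have the same numbers $m$ and $r$. By \eqref{Qlim} and part (i), $V^\top WX^\dagger WV$ is singular. So $X\xi=W\xi=0$ for some $\xi\ne0$, and $\det(X+\tau W)\equiv0$.
\end{proof}

\subsection{Metric subregularity and tilt stability}

The metric subregularity constraint qualification (MSCQ) holds at $x^*\in\Gamma$ with constant $\ell$ if
\begin{equation}\label{MSCQ}
\dist(x,\Gamma)\le\ell\dist\big((\A x-b,g(x)),\{0\}\times K\big)\quad\text{for all $x$ near $x^*$}.
\end{equation}
It has the following standard consequence. For $x\in\Gamma$ near $x^*$ and $v\in\N_\Gamma(x)$, there is $S$ with
\begin{equation}\label{mult}
S\in\N_K(g(x)),\qquad v-\nabla g(x)S\in\Img\A^*,\qquad\|S\|\le\ell\|v\|.
\end{equation}
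Indeed, a regular normal of length one is a regular subgradient at $x$ of the left side of \eqref{MSCQ}, and hence of the right side. The chain rule then gives \eqref{mult}; see \cite[Example 8.53 and Theorem 10.6]{RW98}. Limiting normals follow by taking limits. The MSCQ is implied by Robinson's condition, which we use in the form
\begin{equation}\label{RCQ}
S\in\N_K(g(x^*)),\ \ \nabla g(x^*)S\in\Img\A^*\quad\Longrightarrow\quad S=0.
\end{equation}
Metric regularity of the constraint system implies \eqref{RCQ}.

\begin{definition}
A point $x^*\in\Gamma$ is a tilt-stable local minimizer of \eqref{prob} with modulus $L$ if, for some $\delta>0$, the mapping
\[
M_\delta(a):=\mathop{\arg\min}_{x\in\Gamma\cap\B(x^*,\delta)}\big\{\varphi(x)-\ip{a}{x}\big\}
\]
is single-valued and $L$-Lipschitz near $a=0$, and $M_\delta(0)=\{x^*\}$.
\end{definition}

We need only the easy half of the equivalence with uniform quadratic growth.

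\begin{lemma}\label{lem-growth}
Let $-\nabla\varphi(x^*)\in\N_\Gamma(x^*)$ and $\kappa,\delta>0$. Suppose that
\begin{equation}\label{growth}
\varphi(x')\ge\varphi(x)+\ip{a}{x'-x}+\frac\kappa2\|x'-x\|^2
\end{equation}
whenever $x,x'\in\Gamma\cap\B(x^*,\delta)$, $\|a\|\le\delta$ and $a-\nabla\varphi(x)\in\N_\Gamma(x)$. Then $x^*$ is tilt-stable with modulus $1/\kappa$.
\end{lemma}
\begin{proof}
The sets $M_\delta(a)$ are nonempty by compactness. Using \eqref{growth} at $(x^*,0)$, we see that each $x\in M_\delta(a)$ satisfies $\|x-x^*\|\le2\|a\|/\kappa$. For small $a$, such an $x$ is interior to the ball, so $a-\nabla\varphi(x)\in\N_\Gamma(x)$. Let $x\in M_\delta(a)$ and $x'\in M_\delta(a')$ with $a,a'$ small. Adding the two instances of \eqref{growth} gives $\kappa\|x-x'\|^2\le\ip{a-a'}{x-x'}$.
\end{proof}

\section{Tilt stability of nonlinear hyperbolic programs}\label{sec3}

Tilt stability depends on the curvature of $K$ at all points near $y$, while $\Lambda(y,u)$ is computed at $y$ alone. The next two propositions connect the two. In both, $p_k$ are polynomials of degree $d$ that are hyperbolic with respect to $e$ and converge to $p$ coefficientwise. Their cones are denoted by $K_k$. We consider chords satisfying
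\begin{equation}\label{chords}
y_k\in K_k,\quad y_k+t_ku_k\in K_k,\qquad y_k\to y\in K,\quad u_k\to u,\quad 0<t_k\to0.
\end{equation}
No relation between the rates of convergence is assumed.

\begin{proposition}\label{prop-arc}
Suppose that \eqref{chords} holds and that $(-1,h)\in\inte\Lambda(y,u)$. Then, for all large $k$,
\[
y_k+\tau u_k+\tau(t_k-\tau)h\in K_k\qquad\forall\,\tau\in[0,t_k].
\]
\end{proposition}
\begin{proof}
Put $\gamma(\tau)=y+\tau u-\tau^2h$. By Lemma \ref{lem-Q} (ii), there is $\rho>0$ with two properties. The only zero of $p\circ\gamma$ in the complex disc $|\tau|\le\rho$ is the origin, with multiplicity $m+r$. Moreover,
\begin{equation}\label{exit}
\nu(\gamma(-\rho))+\nu(\gamma(\rho))=m+r.
\end{equation}
For $\varepsilon>0$, define
\[
\gamma_{k,\varepsilon}(\tau)=y_k+\varepsilon e+\tau u_k+\tau(t_k-\tau)h,\qquad f_{k,\varepsilon}=p_k\circ\gamma_{k,\varepsilon}.
\]
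As $k\to\infty$ and $\varepsilon\to0$, these converge coefficientwise to $\gamma$ and $p\circ\gamma$. By Rouch\'e's theorem and the continuity of roots, there are $k_0$ and $\varepsilon_0>0$ such that the following statements hold for $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$:
\begin{itemize}
\item[(a)] $t_k<\rho$, and $f_{k,\varepsilon}$ has exactly $m+r$ zeros in the disc $|\tau|<\rho$;
\item[(b)] with respect to $p_k$, the points $\gamma_{k,\varepsilon}(\pm\rho)$ have no zero eigenvalue and have $\nu(\gamma(\pm\rho))$ negative ones.
\end{itemize}
The points $\gamma_{k,\varepsilon}(0)$ and $\gamma_{k,\varepsilon}(t_k)$ lie in $\inte K_k$. By (b) and Lemma \ref{lem-count}, $f_{k,\varepsilon}$ has at least $\nu(\gamma(-\rho))$ zeros in $(-\rho,0)$ and at least $\nu(\gamma(\rho))$ zeros in $(t_k,\rho)$. By \eqref{exit} and (a), these are all of its zeros in the disc. So there is none in $[0,t_k]$, and the smallest eigenvalue of $\gamma_{k,\varepsilon}(\tau)$ stays positive on this interval. Now let $\varepsilon\downarrow0$ with $k$ fixed.
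\end{proof}

\begin{proposition}\label{prop-normal}
Suppose that \eqref{chords} holds, that $S_k\in\N_{K_k}(y_k)$ converge to $S$, and that
\[
\limsup_{k\to\infty}\frac{-\ip{S_k}{u_k}}{t_k}\le\overline\sigma<\infty.
\]
Then $S\in\N_K(y)$, $\ip{S}{u}=0$, and $(\sigma,S)\in\Lambda(y,u)^\circ$ for some $\sigma\in[0,\overline\sigma]$.
\end{proposition}
\begin{proof}
We have $S_k\in K_k^\circ$ and $\ip{S_k}{y_k}=0$, and each point of $\inte K$ lies in $K_k$ for large $k$. Hence $S\in\N_K(y)$. From $0\le-\ip{S_k}{u_k}=O(t_k)$ we get $\ip{S}{u}=0$.

Write $\Lambda=\Lambda(y,u)$, and let $(-1,h)\in\inte\Lambda$. The arc in Proposition \ref{prop-arc} leaves $y_k$ with velocity $u_k+t_kh$. So $\ip{S_k}{u_k+t_kh}\le0$ for large $k$, and therefore $\ip{S}{h}\le\overline\sigma$. Since $(0,e)\in\inte\Lambda$, this bound extends to all $h$ with $(-1,h)\in\Lambda$. Together with Lemma \ref{lem-Q} (i), it gives
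\[
\sigma:=\sup\big\{\ip{S}{h}\mid(-1,h)\in\Lambda\big\}\in[0,\overline\sigma].
\]
Take any $(s,h)\in\Lambda$ and $N>\max\{s,0\}$. If $(-1,h')\in\Lambda$, then $(s-N,h+Nh')\in\Lambda$, and so $\ip{S}{h}+N\ip{S}{h'}\le(N-s)\sigma$. Taking the supremum over $h'$ yields $\sigma s+\ip{S}{h}\le0$.
\end{proof}

\subsection{Sufficient characterizations of tilt stability}\label{sec31}

From now on, $x^*\in\Gamma$, $y^*:=g(x^*)$ and $v^*:=-\nabla\varphi(x^*)$. We assume that $v^*\in\N_\Gamma(x^*)$, which holds at every local minimizer. For $w\in\X$, define
\[
\E(w):=\big\{(\sigma,S)\in\Lambda(y^*,g'(x^*)w)^\circ\mid S\in\N_K(y^*),\ v^*-\nabla g(x^*)S\in\Img\A^*\big\}.
\]
The last two conditions say that $S$ is a Lagrange multiplier. When $g$ is of class $C^2$, put
\[
q(w,\sigma,S):=\ip{\nabla^2\varphi(x^*)w}{w}+\ip{S}{D^2g(x^*)(w,w)}+2\sigma.
\]

\begin{theorem}\label{thm-main}
Let $K$ be the cone of any hyperbolic polynomial, let $g$ be of class $C^2$, and let the MSCQ hold at $x^*$ with constant $\ell$. Let $\kappa\ge0$. Suppose that
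\begin{equation}\label{cond}
q(w,\sigma,S)>\kappa
\end{equation}
for all unit vectors $w\in\Ker\A\cap(v^*)^\perp$ and all $(\sigma,S)\in\E(w)$ with $\|S\|\le\ell\|v^*\|$. Then $x^*$ is a tilt-stable local minimizer of \eqref{prob} with modulus $1/\kappa'$ for some $\kappa'>\kappa$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem-growth}, it suffices to prove \eqref{growth} with constant $\kappa+1/k$ and radius $1/k$ for some $k$. Suppose that this fails for every $k$.

\noindent{\bf Step 1: to extract chords and multipliers.} There are $a_k\to0$ and distinct feasible points $x_k,x_k'\to x^*$ that violate \eqref{growth}, with $a_k-\nabla\varphi(x_k)\in\N_\Gamma(x_k)$. Put $\varphi_k=\varphi-\ip{a_k}{\cdot}$, $g_k=g$ and $p_k=p$. Write $x_k'=x_k+t_kw_k$ with $t_k>0$ and $\|w_k\|=1$. By \eqref{mult}, there are $S_k$ such that
\begin{equation}\label{seq}
\begin{gathered}
S_k\in\N_{K_k}(g_k(x_k)),\qquad\nabla\varphi_k(x_k)+\nabla g_k(x_k)S_k\in\Img\A^*,\\
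\varphi_k(x_k')-\varphi_k(x_k)\le\tfrac12(\kappa+o(1))t_k^2.
\end{gathered}
\end{equation}
Along a subsequence, $w_k\to w\in\Ker\A$ and $S_k\to S$ with $\|S\|\le\ell\|v^*\|$.

\noindent{\bf Step 2: to find $\sigma$ with $(\sigma,S)\in\E(w)$ and $q(w,\sigma,S)\le\kappa$.} For later use, in this step we require of $(\varphi_k,g_k,p_k)$ only that $(\varphi_k,g_k)\to(\varphi,g)$ in the $C^2$ norm near $x^*$ and that $p_k\to p$. Put
\[
y_k=g_k(x_k),\qquad u_k=\big(g_k(x_k')-g_k(x_k)\big)/t_k.
\]
Then \eqref{chords} holds with $y=y^*$ and $u=g'(x^*)w$. The gradient of $\varphi_k+\ip{S_k}{g_k}$ at $x_k$ is orthogonal to $w_k\in\Ker\A$. So Taylor's formula gives
\[
\varphi_k(x_k')-\varphi_k(x_k)+t_k\ip{S_k}{u_k}=\tfrac12t_k^2\big(q(w,0,S)+o(1)\big).
\]
Combining this with \eqref{seq}, we obtain
\[
\limsup_{k\to\infty}\frac{-\ip{S_k}{u_k}}{t_k}\le\frac{\kappa-q(w,0,S)}{2}.
\]
By Proposition \ref{prop-normal}, $S\in\N_K(y^*)$, $\ip{S}{u}=0$, and there is $\sigma$ with $(\sigma,S)\in\Lambda(y^*,u)^\circ$ and $q(w,\sigma,S)\le\kappa$. Passing to the limit in \eqref{seq} gives $v^*-\nabla g(x^*)S\in\Img\A^*$. Hence $(\sigma,S)\in\E(w)$ and $\ip{v^*}{w}=\ip{S}{u}=0$. This contradicts \eqref{cond}.
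\end{proof}

\begin{remark}\label{rem-main}
{\bf(a)} For $p=\det$ and $\kappa=0$, Lemma \ref{lem-psd} (i) turns \eqref{cond} into the SSOSC at each multiplier of norm at most $\ell\|v^*\|$. For this $p$, tilt stability under Robinson's condition and the SSOSC at all multipliers already follows from \cite{WDZZ23,BR26}.

\noindent{\bf(b)} The polynomial $Q$ of a product is the product of those of its factors. So replacing $p$ by a factor with the same cone enlarges $\Lambda(y,u)$ and weakens the hypothesis.

\noindent{\bf(c)} Condition \eqref{cond} is not necessary for the tilt stability of a single problem. This is already so for nonlinear programs, where finer directional conditions are known \cite{GM15}. Section \ref{sec32} describes the sense in which it is exact.
\end{remark}

\begin{example}\label{ex-quartic}
{\rm Let $a\ge0$ be a quadratic form and $\Delta$ a quartic form on $\R^n$, with $0\le\Delta\le a^2$. Put $p(t,\xi,z)=(t\xi-a(z))^2-\Delta(z)$ and $e=(1,1,0)$. The eigenvalues solve $(t-\theta)(\xi-\theta)=a(z)\pm\sqrt{\Delta(z)}$. The right side is nonnegative, so they are real and $p$ is hyperbolic. At $y=(0,1,0)$ and $u=(0,0,w)$, we have $m=r=2$ and
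\[
Q(s,h)=(h_t-s\,a(w))^2-s^2\Delta(w),\qquad\Lambda(y,u)=\big\{(s,h)\mid h_t\ge s\,a(w)+|s|\sqrt{\Delta(w)}\big\}.
\]
Consider minimizing $t+\psi(z)$ subject to $(t,1,z)\in K$, where $\psi\in C^2$ and $\nabla\psi(0)=0$. At the origin, \eqref{RCQ} holds and the only multiplier is $S=(-1,0,0)$. The pair $(\sigma,S)$ lies in $\Lambda(y,u)^\circ$ exactly when $|\sigma-a(w)|\le\sqrt{\Delta(w)}$. So the origin is tilt-stable if
\[
\ip{\nabla^2\psi(0)w}{w}+2a(w)-2\sqrt{\Delta(w)}>0\qquad\forall\,w\ne0.
\]
The curvature term is in general not quadratic in $w$. For $a=z_1^2+z_2^2$ and $\Delta=z_1^4+z_2^4$, the tangent cone at $y$ is a half-space but the boundary of $K$ is not of class $C^2$ there. Thus $K$ is not $C^2$-cone reducible at $y$.}
\end{example}

We turn to convex constraints. Call $(\omega,S)\ne0$ a Fritz John multiplier if $\omega\ge0$, $S\in\N_K(y^*)$ and $\omega v^*-\nabla g(x^*)S\in\Img\A^*$. Define
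\[
\Upsilon_p:=\big\{w\mid(0,S)\in\Lambda(y^*,g'(x^*)w)^\circ\text{ for some Fritz John multiplier }(\omega,S)\big\}.
\]

\begin{theorem}\label{thm-convex}
Let $K$ be the cone of any hyperbolic polynomial $p$. Let $g$ be $K$-concave and of class $C^1$, and let $\nabla^2\varphi(x^*)\succeq0$. Suppose that
\[
\Ker\nabla^2\varphi(x^*)\cap\Ker\A\cap(v^*)^\perp\cap\Upsilon_p\subset\{0\}.
\]
Then $x^*$ is a tilt-stable local minimizer of \eqref{prob}. No constraint qualification is required.
\end{theorem}
\begin{proof}
Suppose not. Then \eqref{growth} fails with $\kappa=\delta=1/k$ for every $k$. Take $a_k$, $x_k$ and $x_k'=x_k+t_kw_k$ as in the previous proof, with $w_k\to w\in\Ker\A$ and $\|w\|=1$. Put $v_k=a_k-\nabla\varphi(x_k)\in\N_\Gamma(x_k)$. Taylor's formula gives
\[
-2\ip{v_k}{w_k}/t_k+\ip{\nabla^2\varphi(x^*)w}{w}\le o(1).
\]
Both terms on the left are nonnegative, the first because $\Gamma$ is convex. Hence $\nabla^2\varphi(x^*)w=0$ and $\ip{v_k}{w_k}=o(t_k)$. In particular, $\ip{v^*}{w}=0$. It remains to show that $w\in\Upsilon_p$.

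The set of pairs $(\alpha,z)$ such that $\alpha\le\ip{v_k}{x-x_k}$ and $g(x)-z\in K$ for some $x\in\A^{-1}(b)$ is convex. It does not meet $(0,\infty)\times\inte K$, because $x_k$ maximizes $\ip{v_k}{\cdot}$ on $\Gamma$. Separating the two sets gives $(\omega_k,S_k)\in\R_+\times K^\circ$ of norm one with
\[
\omega_k\ip{v_k}{x-x_k}\le\ip{S_k}{g(x)}\qquad\forall\,x\in\A^{-1}(b).
\]
Taking $x=x_k$ shows that $\ip{S_k}{g(x_k)}=0$. So $S_k\in\N_K(g(x_k))$, and differentiating at $x_k$ gives $\omega_kv_k-\nabla g(x_k)S_k\in\Img\A^*$. Along a subsequence, $(\omega_k,S_k)$ therefore converges to a Fritz John multiplier $(\omega,S)$.

Now take $x=x_k'$ and put $u_k=(g(x_k')-g(x_k))/t_k$. This gives $-\ip{S_k}{u_k}\le-\omega_k\ip{v_k}{w_k}=o(t_k)$. Proposition \ref{prop-normal} with $\overline\sigma=0$ yields $(0,S)\in\Lambda(y^*,g'(x^*)w)^\circ$. Thus $w\in\Upsilon_p$, a contradiction.
\end{proof}

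\begin{corollary}\label{cor-LPB}
Let $p=\det$ on $\mathbb{S}^n$, and suppose that \eqref{RCQ} holds. Then
\[
\Upsilon_p=\{w\mid(g'(x^*)w)S=0\text{ for some Lagrange multiplier }S\}\subset\Upsilon^*.
\]
Consequently, Theorem \ref{thm-convex} contains \cite[Theorems 3.1 and 3.2]{LPB24}.
\end{corollary}
\begin{proof}
By \eqref{RCQ}, every Fritz John multiplier has $\omega>0$. So the equality follows from Lemma \ref{lem-psd} (i). If $S$ is a multiplier with $(g'(x^*)w)S=0$, then $\Img S$ lies in $\Ker g(x^*)\cap\Ker(g'(x^*)w)$ and has dimension at least $r^*$. This proves the inclusion. When there is only one multiplier matrix, $\Upsilon_p$ is the set $\widehat\Upsilon^*$ of \cite[Corollary 3.2]{LPB24}.
\end{proof}

The next consequence involves no multipliers.

\begin{corollary}\label{cor-line}
Let $g$ be $K$-concave and of class $C^1$, let $\nabla^2\varphi(x^*)\succeq0$, and let $v^*\notin\Img\A^*$. Suppose that, for every nonzero $w\in\Ker\nabla^2\varphi(x^*)\cap\Ker\A\cap(v^*)^\perp$, the polynomial $\tau\mapsto p(y^*+\tau g'(x^*)w)$ is not identically zero. Then $x^*$ is tilt-stable.
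\end{corollary}
\begin{proof}
Since $v^*\notin\Img\A^*$, every Fritz John multiplier has $S\ne0$. Apply Lemma \ref{lem-psd} (ii) and Theorem \ref{thm-convex}.
\end{proof}

\subsection{Necessary characterization of uniform tilt stability}\label{sec32}

Let $g$ be of class $C^2$, and fix a closed ball around $x^*$. An $\varepsilon$-perturbation of \eqref{prob} replaces $(\varphi,g,p)$ by $(\widetilde\varphi,\widetilde g,\widetilde p)$. Here $\widetilde\varphi$ and $\widetilde g$ are within $\varepsilon$ of $\varphi$ and $g$ in the $C^2$ norm on this ball. The polynomial $\widetilde p$ has degree $d$, is hyperbolic with respect to $e$, and has coefficients within $\varepsilon$ of those of $p$.

Call $\kappa\in\R$ a uniform growth constant if there is $\varepsilon>0$ with the following property. For every $\varepsilon$-perturbation, each of its KKT points $\widetilde x\in\B(x^*,\varepsilon)$ satisfies
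\[
\widetilde\varphi(x)\ge\widetilde\varphi(\widetilde x)+\frac\kappa2\|x-\widetilde x\|^2\quad\text{for all feasible }x\in\B(x^*,\varepsilon).
\]
This is the uniform second-order growth of \cite{BS00}, with the cone also allowed to vary. Let $\kappa_{\rm u}$ be the supremum of these constants. With $\inf\emptyset=\infty$, put
\[
\kappa_*:=\inf\big\{q(w,\sigma,S)\mid w\in\Ker\A\cap(v^*)^\perp,\ \|w\|=1,\ (\sigma,S)\in\E(w)\big\}.
\]

\begin{theorem}\label{thm-unif}
Suppose that \eqref{RCQ} holds.
\begin{itemize}
\item[(i)] For every hyperbolic $p$, we have $\kappa_{\rm u}\ge\kappa_*$. If $0<\kappa<\kappa_*$, then the KKT points near $x^*$ of all sufficiently small perturbations are tilt-stable with modulus $1/\kappa$.
\item[(ii)] We have $\kappa_{\rm u}=\kappa_*$ in each of the following cases:

{\bf(A)} $\Y=\mathbb{S}^d$, $p=\det$ and $e=I$;

{\bf(B)} $p=\det\circ\mathcal{L}$ for a linear map $\mathcal{L}:\Y\to\mathbb{S}^d$ with $\mathcal{L}e=I$, and the vectors $y^*$ and $g'(x^*)w$ are linearly independent for every nonzero $w\in\Ker\A$.
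\end{itemize}
\end{theorem}
\begin{proof}
{\bf Step 1: to prove (i).} Suppose that some $\kappa<\kappa_*$ is not a uniform growth constant. Then there are $(1/k)$-perturbations $(\varphi_k,g_k,p_k)$, distinct feasible points $x_k,x_k'\to x^*$ of these problems, and multipliers $S_k$ satisfying \eqref{seq}. If $\|S_k\|\to\infty$ along a subsequence, then a cluster point of $S_k/\|S_k\|$ lies in $\N_K(y^*)$, as in the proof of Proposition \ref{prop-normal}, and violates \eqref{RCQ}. So we may assume that $S_k$ converges. Step 2 in the proof of Theorem \ref{thm-main} now gives $\kappa_*\le\kappa$, a contradiction.

The same normalization shows that \eqref{RCQ} holds for all small perturbations at their feasible points near $x^*$. There, normal vectors are represented by multipliers, by \eqref{mult}. A small tilt is itself a perturbation, so Lemma \ref{lem-growth} gives the second claim.

\noindent{\bf Step 2: to pass to matrices in (ii).} In case (A), let $\mathcal{L}$ be the identity. Fix a unit vector $w\in\Ker\A\cap(v^*)^\perp$ and $(\sigma,S)\in\E(w)$. Put $u=g'(x^*)w$, $G=\mathcal{L}\circ g$, $X=\mathcal{L}y^*$ and $W=\mathcal{L}u$. Since $\mathcal{L}e=I$, the pairs $(y^*,u)$ and $(X,W)$ have the same numbers $m$ and $r$. So $\Lambda(y^*,u)$ is the preimage of $\Lambda(X,W)$ under $(s,h)\mapsto(s,\mathcal{L}h)$. The range of this map contains the interior point $(0,I)$ of $\Lambda(X,W)$. Hence the polar of the preimage is the adjoint image of the polar. With $V$ as in Lemma \ref{lem-psd} (i), we obtain a matrix $Z$ with
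\[
Z\preceq0,\qquad\Img Z\subset\Img V,\qquad S=\mathcal{L}^*Z,\qquad\sigma=-\ip{Z}{WX^\dagger W}.
\]

\noindent{\bf Step 3: to construct the perturbation.} Let $\Pi$ be the orthogonal projector onto $\Ker X\cap(\Img V)^\perp$. For small $\eta,t>0$, define
\[
D=WX^\dagger W-\tfrac12D^2G(x^*)(w,w)+\eta I,
\]
\[
\widetilde G(x)=G(x)+\eta\alpha(x)\Pi+t\beta(x)D,\qquad\widetilde\varphi(x)=\varphi(x)-t\ip{Z}{D}\beta(x).
\]
Here $\alpha,\beta$ are $C^2$ functions with $\alpha(x^*)=1$, $\beta(x^*)=0$ and $\beta'(x^*)w=1$, chosen as follows.

In case (A), take $\alpha=1$, $\beta(x)=\ip{w}{x-x^*}$, $\widetilde g=\widetilde G$ and $\widetilde p=p$. In case (B), take linear forms $l_0,l_1$ with $l_0(y^*)=1$, $l_1(y^*)=0$ and $l_1(u)=1$. Set $\alpha=l_0\circ g$, $\beta=l_1\circ g$, $\widetilde g=g$ and
\[
\widetilde p(z)=\det\big(\mathcal{L}z+\eta l_0(z)\Pi+tl_1(z)D\big).
\]
This polynomial is hyperbolic, since the pencil is positive definite at $e$.

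In both cases the perturbed constraint is $\widetilde G(x)\succeq0$, and the perturbation tends to zero with $(\eta,t)$. Since $XZ=\Pi Z=0$, the point $x^*$ is a KKT point of the perturbed problem.

\noindent{\bf Step 4: to test the growth at $x^*+tw$.} For fixed $\eta$ and $t\downarrow0$,
\[
\widetilde G(x^*+tw)=X+\eta(1+O(t))\Pi+tW+t^2(WX^\dagger W+\eta I)+o(t^2).
\]
The kernel of $X+\eta\Pi$ is $\Img V$. Since $\Img(WV)\subset\Img X$, we have $V^\top WV=0$ and $(X+\eta\Pi)^\dagger WV=X^\dagger WV$. So the Schur complement of the positive definite block on $(\Img V)^\perp$ is $\eta t^2I+o(t^2)$. Hence $x^*+tw$ is feasible for small $t$. Since $\ip{\nabla\varphi(x^*)}{w}=0$,
\[
\widetilde\varphi(x^*+tw)-\widetilde\varphi(x^*)=\tfrac12t^2\big(q(w,\sigma,S)-2\eta\,{\rm tr}\,Z+o(1)\big).
\]
Letting $t\downarrow0$ and then $\eta\downarrow0$ shows that every uniform growth constant is at most $q(w,\sigma,S)$. Thus $\kappa_{\rm u}\le\kappa_*$.
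\end{proof}

\begin{remark}
The term $\eta\Pi$ relaxes constraints that the chosen multiplier does not use, a device familiar from Kojima's theory of strong stability \cite{Kojima80}. The independence in (B) is automatic for $g(x)=(1,x)$. By \eqref{HV}, every hyperbolic polynomial in three variables with $p(e)=1$ has the form required in (B). We do not claim equality for polynomials that are not determinantal.
\end{remark}

\subsection{Application to linear SDPs}\label{sec33}

Let $\pi$ be a polynomial on $\X$ whose homogenization $p$ is hyperbolic with respect to some point $(1,\widehat x)$. For $c\ne0$, consider the linear hyperbolic program
\begin{equation}\label{lin}
\min_{x\in\X}\big\{\ip{c}{x}\ \ {\rm s.t.}\ \ x\in\Gamma\big\},\qquad\Gamma=\{x\mid(1,x)\in K\}.
\end{equation}

Every feasible linear SDP whose objective is not constant on the feasible set can be written in this form, whether or not it is strictly feasible. Indeed, let $\Gamma=\{x\mid G(x)\succeq0\}$ with $G$ affine, and let $\widehat x$ be a relative interior point of $\Gamma$. The kernel of $G(\widehat x)$ lies in that of $G(x)$ for all $x$ in the affine hull of $\Gamma$. After restricting $x$ to this hull and compressing $G$ to $\Img G(\widehat x)$, we may assume that $G(\widehat x)\succ0$. This does not affect tilt stability.

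Now let $\pi$ be any factor of $\det G$ that vanishes on the boundary of $\Gamma$. Its homogenization divides a hyperbolic polynomial, so it is hyperbolic and $\Gamma\subset\{x\mid(1,x)\in K\}$. Equality holds: for $x$ in the larger set, $\pi$ has no zero on the segment $[\widehat x,x)$, so this segment does not meet the boundary of $\Gamma$. The factor of least degree depends only on $\Gamma$, up to a scalar \cite{HV07}.

\begin{proposition}\label{prop-lin}
The following assertions hold for problem \eqref{lin}.
\begin{itemize}
\item[(i)] A minimizer $x^*$ is tilt-stable if $\{\pi=0\}$ contains no line through $x^*$ orthogonal to $c$.
\item[(ii)] Suppose that $\Gamma$ is compact and meets no line contained in $\{\pi=0\}$. Then the minimizer is unique for every $c\ne0$, and it is a Lipschitz function of $c$ on the unit sphere.
\end{itemize}
\end{proposition}
\begin{proof}
Part (i) is Corollary \ref{cor-line} with $g(x)=(1,x)$ and $\A=0$. In (ii), every minimizer for every $c\ne0$ is tilt-stable. By convexity, the solution mapping is then single-valued and locally Lipschitz on $\X\setminus\{0\}$. It is therefore Lipschitz on the compact unit sphere.
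\end{proof}

No smoothness of the boundary is assumed here. The next example shows what is gained by passing to a factor.

\begin{example}\label{ex-jet}
{\rm Minimize $x_0$ over $x=(x_0,x_1,x_2,x_3)$ subject to
\[
G(x)=\begin{pmatrix}x_0I_2&F(x)\\F(x)^\top&I_3\end{pmatrix}\succeq0,\qquad
F(x)=\begin{pmatrix}x_1&x_3&0\\x_2&0&x_3\end{pmatrix}.
\]
Here $\det G=(x_0-x_3^2)\,\pi$ with $\pi=x_0-x_1^2-x_2^2-x_3^2$, and $\Gamma=\{\pi\ge0\}$. The zero set of $\pi$ contains no line, so Proposition \ref{prop-lin} shows that $x^*=0$ is tilt-stable.

Let $E_{11}$ be the first diagonal matrix unit. Then $S=-E_{11}$ is a multiplier, and $(G'(0)w)S=0$ for $w=(0,0,1,0)$. So condition \eqref{LPB} fails, and so does the SSOSC at $S$.

More generally, fix an integer $N\ge1$ and replace $G$ by $G-x_3^{2N}E_{11}$. The new mapping is matrix concave and strictly feasible, and it has the same derivatives as $G$ at $0$ up to order $2N-1$. Its feasible points satisfy $x_0\ge x_3^2+x_3^{2N}$. Equality is feasible whenever $x_1=0$ and $|x_2|\le|x_3|^N$. So for each small $a\ne0$, the objective $x_0-ax_3$ has a whole segment of minimizers near $0$, and the origin is no longer tilt-stable. Hence no sufficient condition that is valid for the class of \cite{LPB24}, and that uses only finitely many derivatives of $(\varphi,G)$ at $x^*$, can apply to the original linear SDP.}
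\end{example}

\section{Conclusion}\label{sec4}

A root count along parabolas shows that one hyperbolic polynomial, computed at the reference point, bounds from below the curvature of a hyperbolicity cone at all nearby points. This gives point-based sufficient conditions for tilt stability over every hyperbolicity cone: Theorem \ref{thm-main} under metric subregularity, and Theorem \ref{thm-convex} for convex constraints without any qualification. The latter contains the sufficient conditions of \cite{LPB24}. For determinantal polynomials, Theorem \ref{thm-unif} identifies the resulting constant with the exact uniform growth constant. Determining that constant for other hyperbolic polynomials remains open.

\end{document}
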